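# Sharp Amortized Sensitivity for Sequential Decentralized Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

Trajectory-aware decentralized unlearning charges each deletion request a sensitivity that accumulates during training. We ask how many requests in one sequence can really be expensive. For decentralized local gradient descent on least-squares losses with a fixed lazy mixing matrix, we prove that the squared sensitivities of $m$ successive requests sum to $\Theta(D^2\sqrt m/\log m)$ in the worst case. For interpolating models, $D$ is the distance from the initialization to a solution. The bound then has no dependence on the horizon, the dimension, the conditioning, or the spectral gap. Consequently, however many requests arrive, the retrained model moves by a threshold $\tau$ only $O((D/\tau)^4/\log^2(D/\tau))$ times, and this is tight. Geometric averaging of the stored checkpoints lowers the count to $O((D/\tau)^2)$. Amortization fails completely for adversarially time-varying topologies and for general smooth convex losses.

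## 1. Introduction

Certified unlearning requires the model released after a deletion to be statistically close to a retrained model (Guo et al., 2020). Its cost is governed by *model sensitivity*, the distance between the models trained with and without the deleted data. For decentralized training, Wu et al. (2026a) proposed TRACE-DU and its sequential extension TRACE-SDU. These methods track a sensitivity estimate along a stored trajectory of consensus models. At each request, they return to a checkpoint where the estimate is below a threshold.

Such analyses treat one request at a time. Without strong convexity, their bounds grow with the number of rounds and eventually become trivial. For a single request this is unavoidable, since one client may determine an entire direction of the model. However, successive requests act on nested sets of clients. This raises a question that we have not seen asked:

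> *Can every request in a long sequence have large sensitivity, or do the requests share a budget that longer training cannot enlarge?*

Our answer rests on three observations.

**(1). Deleting data and deleting links lower the same energy.** A departing client takes away both its loss and its edges. Both changes decrease one nonnegative quadratic energy, even with several local steps per round. The squared movements of its ridge-regularized minimizer therefore telescope.

**(2). The last iterate inherits only part of this budget.** It is approximately a signed mixture of ridge minimizers. The trade-off between the mass of the mixture and its error gives the rate $\sqrt m/\log m$.

**(3). Monotone deletions can cause persistent oscillation.** A positive commutator yields a decreasing sequence of Hessians along which the trained model keeps circling. This matches the upper bound, including the logarithm.

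**Our Contributions.**

- We determine the worst-case total squared sensitivity up to an absolute constant (Theorems 4.3 and 5.1). The lower bound holds on every network that stays connected.
- We show that all but a $\beta$ fraction of the requests can be certified with a number of retrainings independent of $m$ (Corollary 4.4). We extend the analysis to whole trajectories and to averaged checkpoints (Theorems 4.5 and 4.6).
- We prove that neither the fixed topology nor the least-squares structure can simply be dropped (Theorem 5.2).

## 2. Related Work

**Sequential Unlearning** Descent-to-Delete (Neel et al., 2021) and CoSU (Benarroch et al., 2026) control long request sequences through strong convexity or regularization. Kuang and Xia (2026) and Shang et al. (2026) analyze sequential Newton-type updates for regularized estimators. SIFU (Fraboni et al., 2024) and Rewind-to-Delete (Mu and Klabjan, 2025) avoid strong convexity by accumulating perturbations over training rounds. Decentralized methods include those of Lamri and Maniatakos (2025) and Wu et al. (2026a; 2026b). We know of no earlier bound on the total squared sensitivity of unregularized training that is both sublinear in $m$ and uniform in the horizon.

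**Stability and Implicit Regularization** Uniform and on-average stability bounds concern one change to the data, and they grow with the horizon for convex losses (Hardt et al., 2016; Lei and Ying, 2020; Le Bars et al., 2024). Counting solution changes over a sequence of updates is familiar from consistent clustering (Lattanzi and Vassilvitskii, 2017). Gradient flow and ridge regression have closely comparable risks (Ali et al., 2019), and geometric averages of gradient iterates reproduce ridge solutions (Neu and Rosasco, 2018). Our results separate early stopping from ridge polynomially in amortized sensitivity.

*Table 1.* Worst-case total squared sensitivity of $m$ requests over long horizons, when the losses have a common zero at distance 1 from the initialization.

| LOSSES | TOPOLOGY | MODEL | TOTAL | SOURCE |
|---|---|---|---|---|
| Smooth convex | Any | Last iterate | $O(m)$ | Nonexpansiveness |
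| Least squares | Fixed | Last iterate | $\Theta(\sqrt m/\log m)$ | Theorems 4.3, 5.1 |
| Least squares | Fixed | Geometric average | $O(1)$ | Theorem 4.6 |
| Least squares | Time-varying | Last iterate | $\Theta(m)$ | Theorem 5.2(a) |
| Smooth convex | Fixed | Last iterate | $\Theta(m)$ | Theorem 5.2(b) |

## 3. Preliminaries

**Decentralized Learning** We use the protocol of Wu et al. (2026a) with full local gradients. A set $\mathcal I$ of $N$ clients starts from a common model $x^0\in\mathbb R^d$. In each round, client $i$ takes $K$ gradient steps of size $\gamma$ on its loss $f_i$. The clients then mix their models with a symmetric doubly stochastic matrix $\mathbf Q$. Training lasts $T$ rounds, and $f_{\mathcal I}:=\frac1N\sum_i f_i$.

**Assumption 3.1.** The matrix $\mathbf Q$ is positive semidefinite and is the same in every round.

This covers lazy weights ($\mathbf Q_{ii}\ge1/2$) and uniform averaging. It requires no spectral gap.

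**Assumption 3.2.** Each loss has the form $f_i(x)=\frac12\|A_ix-y_i\|^2$, with $\|A_i\|^2\le L$ and $\gamma L\le1$.

**Decentralized Unlearning** When only a set $S$ is retained, the weight of each broken link returns to the diagonal:

$$\mathbf Q_S:=I-\sum_{\{i,j\}\subseteq S}\mathbf Q_{ij}(e_i-e_j)(e_i-e_j)^\top. \tag{1}$$

Let $\bar x^t(S)$ be the average of the local models in $S$ after $t$ rounds of training from scratch with $\mathbf Q_S$.

A *request sequence* is a chain $\mathcal I=\mathcal I_0\supsetneq\mathcal I_1\supsetneq\dots\supsetneq\mathcal I_m$ with $n_u:=|\mathcal I_u|\ge N/2$. A request may remove several clients. The sensitivity of request $u$ at round $t$ is

$$\mathcal S_u(t):=\|\bar x^t(\mathcal I_u)-\bar x^t(\mathcal I_{u-1})\|. \tag{2}$$

We measure it against any $D>0$ such that

$$D^2\ge\min_x\left\{\|x-x^0\|^2+2\gamma KTf_{\mathcal I}(x)\right\}. \tag{3}$$

If some $x^\star$ fits all the data, then $D=\|x^\star-x^0\|$ is admissible for every $T$. Otherwise, the horizon enters our bounds through the residual loss in (3).

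**Definition 3.3.** Let the learning algorithm be $\mathcal A(S):=\bar x^T(S)+\mathcal N(0,\sigma^2I_d)$. A release $Y_u$ achieves $(\epsilon,\delta)$-unlearning at request $u$ if, for every measurable $W$,

$$\mathbb P(Y_u\in W)\le e^\epsilon\,\mathbb P(\mathcal A(\mathcal I_u)\in W)+\delta,$$

and the same holds with $Y_u$ and $\mathcal A(\mathcal I_u)$ exchanged.

Throughout, $C$ and $c$ denote positive absolute constants that may change between lines. We write $T_m:=(\ln m/(2\pi))^2$. The condition $T\ge T_m$ is mild: $T=40$ allows $m\le10^{17}$.

## 4. Our Method

### 4.1. Amortized Sensitivity via Monotone Energies

**A Ridge Energy for Local Updates and Mixing.** Translate coordinates so that $x^0=0$, and stack the local models as $X=(x_1,\dots,x_N)$. Mixing matrices act blockwise on $X$. Let $x_i^*$ be any minimizer of $f_i$, and set

$$P_i:=(I-\gamma A_i^\top A_i)^K,\qquad \phi_i(x):=(x-x_i^*)^\top(I-P_i)(x-x_i^*).$$

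For $\mathbf Q\succ0$ and $z>0$, define

$$\mathcal E_{S,z}(X):=\sum_{i\in S}\phi_i(x_i)+X^\top\big((1+z)\mathbf Q_S^{-1}-I\big)X. \tag{4}$$

Let $Z_u(z)$ be its minimizer for $S=\mathcal I_u$.

**Lemma 4.1.** *Under Assumptions 3.1 and 3.2 with $\mathbf Q\succ0$, every $z>0$ satisfies*

$$\sum_{u=1}^m\|Z_u(z)-Z_{u-1}(z)\|^2\le ND^2\max\{1,1/(zT)\}.$$

**From Ridge Minimizers to the Last Iterate.** In suitable spectral coordinates, $t$ rounds of training apply the filter $1-(1-h)^t$, while $Z_u(z)$ applies the filter $h/(h+z)$. The next lemma approximates the first by a mixture of the second. Let $\psi(y):=\min\{y,1/y\}^{3/4}$.

**Lemma 4.2.** *For every real $k\ge1$ and integer $t\ge k^2$, there are real functions $\nu$ and $r$ such that*

$$1-(1-h)^t=\int_0^\infty\frac{h}{h+z}\,\nu(z)\frac{dz}{z}+r(h),\qquad 0<h\le1, \tag{5}$$

*where*

$$|\nu(z)|\le\frac{Ce^{\pi k/2}}{\sqrt k}\,\psi(zt/k),\qquad |r(h)|\le\frac{Ce^{-\pi k/2}}{\sqrt k}\min\{1,\sqrt{ht}\}.$$

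By Lemma 4.1, the mixture is paid for once over the whole sequence. The remainder is paid for at every request. Balancing the two gives our main upper bound.

**Theorem 4.3.** *Under Assumptions 3.1 and 3.2, every request sequence with $T\ge T_m$ satisfies*

$$\sum_{u=1}^m\mathcal S_u(T)^2\le CD^2\frac{\sqrt m}{\ln(2m)}.$$

**Retraining Schedule.** For $\epsilon,\delta\in(0,1)$, the Gaussian mechanism hides an error up to $\tau:=\epsilon\sigma/\sqrt{2\ln(1.25/\delta)}$. This is also the checkpoint threshold of TRACE-DU. For $\tau\le D/2$ and a large absolute constant $C_0$, define

$$J:=\left\lceil C_0\frac{(D/\tau)^4}{\ln^2(D/\tau)}\right\rceil.$$

---

**Algorithm 1** Periodic retraining

**Input:** $m$, $J$, $\sigma$, and a tolerated fraction $\beta\in(0,1)$.

1. Set $\ell\leftarrow\lceil\beta m/J\rceil$ and $y\leftarrow\bar x^T(\mathcal I)$.
2. For each request $u=1,\dots,m$:
   - If $\ell$ divides $u$, retrain and set $y\leftarrow\bar x^T(\mathcal I_u)$.
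   - Release $Y_u=y+\mathcal N(0,\sigma^2I_d)$.

---

**Corollary 4.4.** *Fix a request sequence as in Theorem 4.3, and let $\tau\le D/2$.*

*(a) Suppose that $0\le a_1<b_1\le\dots\le a_j<b_j\le m$ and $\|\bar x^T(\mathcal I_{b_l})-\bar x^T(\mathcal I_{a_l})\|>\tau$ for all $l$. Then $j\le J$.*

*(b) Algorithm 1 retrains at most $J/\beta$ times. It achieves $(\epsilon,\delta)$-unlearning at all but at most $\beta m$ requests.*

Part (b) concerns each release separately, and the algorithm does not identify the exceptional requests. For a uniformly random request, $\beta$ is the failure probability of the certificate.

### 4.2. Extension to the Historical Trajectory

Requests may arrive at different stages of training, and each may be evaluated at its own checkpoint. Allowing the worst round for each request costs only logarithmic factors.

**Theorem 4.5.** *Under the hypotheses of Theorem 4.3,*

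$$\sum_{u=1}^m\ \max_{T_m\le t\le T}\mathcal S_u(t)^2\le CD^2\sqrt{m\ln(eT)}.$$

The stored trajectory can also remove the dependence on $m$. Let $w:=(eN)^{-1/T}$ and define

$$\hat x(S):=\sum_{t=0}^{T-1}(1-w)w^t\,\bar x^t(S)+w^T\bar x^T(S).$$

**Theorem 4.6.** *Under Assumptions 3.1 and 3.2, every request sequence satisfies*

$$\sum_{u=1}^m\|\hat x(\mathcal I_u)-\hat x(\mathcal I_{u-1})\|^2\le CD^2.$$

*If the learner outputs $\hat x$ in place of $\bar x^T$, Corollary 4.4 holds with $J=\lceil C(D/\tau)^2\rceil$.*

The model $\hat x$ approximates the ridge minimizer with $z=1/w-1$. The price of averaging is thus an effective horizon of about $T/\ln(eN)$.

**Random Samples and Topologies.** Suppose that each local step uses a fresh random least-squares sample. Suppose also that the mixing matrices are i.i.d., independent of the samples, with positive semidefinite mean $\mathbf Q$. The updates are affine and (1) is affine in $\mathbf Q$, so the expected models follow the deterministic recursion above. Our sensitivity bounds therefore hold for the expected models. We make no claim about individual sample paths.

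## 5. Worst-Case Instances

### 5.1. Tightness

**Theorem 5.1.** *Let $m$ exceed an absolute constant. Fix $\gamma$, $K$, $L$ with $\gamma L\le1$, a matrix $\mathbf Q$ satisfying Assumption 3.1, and a request sequence. Suppose that each $\mathbf Q_{\mathcal I_u}$, restricted to $\mathcal I_u$, has second largest eigenvalue at most $\sqrt\rho<1$. Then, for every*

$$T\ge\max\left\{\frac{N^2m^2}{1-\sqrt\rho},\ \frac{N\sqrt m}{\gamma KL}\right\},$$

*there are a dimension $d$, a unit vector $x^0$, and losses satisfying Assumption 3.2 that vanish at the origin, such that*

$$\mathcal S_u(T)\ge\frac{c}{m^{1/4}\sqrt{\ln m}}\qquad\text{for every }u=1,\dots,m.$$

Here $D=1$ is admissible, so Theorem 4.3 is sharp.

Corollary 4.4(a) is sharp as well. For small $\tau$, take $m=\lfloor c'\tau^{-4}/\ln^2(1/\tau)\rfloor$ with a small constant $c'$. Every sensitivity then exceeds $2\tau$. Any stored model that stays within $\tau$ of the retrained model must change at all $m$ requests.

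### 5.2. Necessity of the Assumptions

**Theorem 5.2.** *Fix $m$, $\gamma$, $K$, $L$ with $\gamma L\le1$. In each setting below, there are $L$-smooth losses with a common zero at distance 1 from $x^0$, a horizon $T$, and a request sequence such that $\mathcal S_u(T)\ge1/4$ for all $u$.*

*(a) The losses satisfy Assumption 3.2. The mixing matrices are positive semidefinite and connected, but they vary with the round.*

*(b) The mixing matrix is uniform averaging. The losses are squared hinge functions on $\mathbb R^2$.*

The nonexpansiveness argument behind single-request bounds applies equally to fixed and time-varying topologies. Part (a) shows that the two differ once requests are amortized. All proofs are in Appendix A.1.

## 6. Conclusion

Successive unlearning requests share a sensitivity budget in decentralized least-squares training. The worst-case root-mean-square sensitivity per request is $\Theta(Dm^{-1/4}(\log m)^{-1/2})$ for the last iterate, and $O(Dm^{-1/2})$ after geometric averaging. Adversarial topology schedules or general convex losses can make every request expensive.

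## Impact Statement

This work is theoretical and reports no experiments. An amortized certificate does not protect every individual. A deployment that owes each client a guarantee must also check each request.

# A. Appendix

## A.1. Details of Theoretical Results

### A.1.1. PROOF OF LEMMA 4.1

*Proof.* Since $\gamma L\le1$, we have $0\preceq P_i\preceq I$. Bernoulli's inequality gives $I-P_i\preceq\gamma KA_i^\top A_i$. Also, $2f_i(x)=2f_i(x_i^*)+\|A_i(x-x_i^*)\|^2$. Hence $0\le\phi_i\le2\gamma Kf_i$.

If $S'\subseteq S$, then (1) gives $\mathbf Q\preceq\mathbf Q_S\preceq\mathbf Q_{S'}\preceq I$. Inversion reverses this order, so $0\le\mathcal E_{S',z}\le\mathcal E_{S,z}$ pointwise. The quadratic part of each energy is at least $z\|X\|^2$.

Write $E_u(z):=\min\mathcal E_{\mathcal I_u,z}$. These facts imply

$$E_{u-1}(z)\ge\mathcal E_{\mathcal I_u,z}(Z_{u-1}(z))\ge E_u(z)+z\|Z_u(z)-Z_{u-1}(z)\|^2.$$

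Evaluating the energy at $X=(x,\dots,x)$ gives

$$0\le E_u(z)\le E_0(z)\le N\min_x\{2\gamma Kf_{\mathcal I}(x)+z\|x\|^2\}\le zND^2\max\{1,1/(zT)\}. \tag{6}$$

Summing the previous inequality over $u$ and using (6) proves the lemma. ∎

### A.1.2. PROOF OF LEMMA 4.2

*Proof.* Write $s=a+i\omega$, and work in the strip $|a|\le3/4$. Define

$$\eta:=e^{-\pi k},\qquad b(s):=\prod_{j=1}^t\Big(1-\frac sj\Big)^{-1},\qquad \chi(s):=\frac{1+\eta}{1+\eta\cos\pi s}.$$

**Step 1: the cutoff.** We can write $\eta\cos\pi s=\zeta+\zeta'$, where

$$|\zeta|=\tfrac\eta2e^{\pi|\omega|},\qquad |\arg\zeta|\le\tfrac{3\pi}4,\qquad |\zeta'|\le\tfrac\eta2<0.03.$$

Since $|1+\zeta|\ge\cos(3\pi/8)(1+|\zeta|)$, we get $|1+\eta\cos\pi s|\ge\frac16\max\{1,\eta e^{\pi|\omega|}\}$. Thus $\chi$ is holomorphic on the strip, and $\chi(0)=1$.

Both $|\sin(\pi s)/s|$ and $|(1-\cos\pi s)/s|$ are at most $Ce^{\pi|\omega|}/(1+|\omega|)$. Therefore

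$$\Big|\frac{\sin\pi s}{\pi s}b(s)\chi(s)\Big|\le CW_a(\omega),\qquad \Big|\frac{b(s)(1-\chi(s))}{s}\Big|\le C\eta W_a(\omega), \tag{7}$$

where $W_a(\omega):=|b(a+i\omega)|\,e^{\pi\min\{|\omega|,k\}}/(1+|\omega|)$.

**Step 2: an integral estimate.** We claim that

$$\int_{\mathbb R}W_a(\omega)\,d\omega\le C(t/k)^ak^{-1/2}e^{\pi k/2}. \tag{8}$$

Let $\gamma_E$ be Euler's constant. The Weierstrass product for the Gamma function gives

$$b(s)=\Gamma(1-s)\exp\Big(s\sum_{j\le t}\frac1j-s\gamma_E\Big)\prod_{j>t}\Big(1-\frac sj\Big)e^{s/j}.$$

Every complex $v$ satisfies $|(1-v)e^v|\le e^{|v|^2/2}$, and $\sum_{j>t}j^{-2}\le1/t$. Combining these with Stirling's estimate yields

$$|b(s)|\le Ct^a(1+|\omega|)^{1/2-a}\exp\Big(-\frac{\pi|\omega|}2+\frac{\omega^2}{2t}\Big).$$

First suppose $|\omega|\le t$, and put $q:=\big||\omega|-k\big|\le t$. Then

$$\frac{\omega^2}{2t}\le\frac{k^2+q^2}{t}\le1+q,\qquad \pi\min\{|\omega|,k\}-\frac{\pi|\omega|}2=\frac{\pi(k-q)}2.$$

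We also have $(1+|\omega|)^{-1/2-a}\le Ck^{-1/2-a}(1+q)^{5/4}$. Since $\pi/2-1>1/2$, it follows that

$$W_a(\omega)\le C(t/k)^ak^{-1/2}e^{\pi k/2}e^{-q/2}.$$

This proves (8) for the range $|\omega|\le t$.

Now suppose $|\omega|>t$. Every factor of $|b|$ decreases in $|\omega|$, and the factor $j=1$ is at most $3t/|\omega|$ times its value at $\omega=t$. Hence $W_a(\omega)\le C(t/\omega)^2W_a(t)$, and the tail integral is at most $CtW_a(t)$. Since $te^{-(t-k)/2}\le te^{-(t-\sqrt t)/2}\le C$, the claim follows.

**Step 3: the decomposition.** Let $\int_{(a)}$ denote integration upward along $\operatorname{Re}s=a$. The residue of $b(s)h^s/s$ at $s=j$ is $(-1)^j\binom tjh^j$. For $0<h\le1$, closing the contour to the right gives

$$1-(1-h)^t=\frac1{2\pi i}\int_{(1/2)}\frac{b(s)}sh^s\,ds.$$

Define

$$\nu(z):=\frac1{2\pi i}\int_{(1/2)}\frac{\sin\pi s}{\pi s}b(s)\chi(s)z^s\,ds,\qquad r(h):=\frac1{2\pi i}\int_{(1/2)}\frac{b(s)(1-\chi(s))}sh^s\,ds.$$

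Both functions are real by conjugate symmetry. For $0<a<1$, Euler's integral gives

$$\int_0^\infty\frac h{h+z}z^s\frac{dz}z=\frac{\pi h^s}{\sin\pi s}.$$

Fubini's theorem, justified by (7) and (8), now yields (5).

Both integrands are holomorphic on the strip, including at $s=0$, and they decay as $O(|\omega|^{-2})$. We may therefore move the contours within the strip. Applying (7) and (8) with $a=\pm3/4$ gives the bound on $\nu$. Applying them with $a=0$ and $a=1/2$ gives the bound on $r$. ∎

### A.1.3. PROOF OF THEOREM 4.3

*Proof.* The iterates are continuous in $\mathbf Q$, and (3) does not involve $\mathbf Q$. Replacing $\mathbf Q$ by $(1-\iota)\mathbf Q+\iota I$ and letting $\iota\downarrow0$, we may assume $\mathbf Q\succ0$. We also take $x^0=0$.

**Step 1: spectral representation.** Fix $S=\mathcal I_u$. Let $\mathbf P$ be block diagonal, with blocks $P_i$ for $i\in S$ and $I$ otherwise. Let $\mathbf p$ have blocks $(I-P_i)x_i^*$ for $i\in S$ and $0$ otherwise. The stacked iterates satisfy

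$$X_u^{t+1}=\mathbf Q_S(\mathbf PX_u^t+\mathbf p),\qquad X_u^0=0.$$

The blocks outside $S$ remain zero.

Set $B:=I-\mathbf Q_S^{1/2}\mathbf P\mathbf Q_S^{1/2}$ and $v:=\mathbf Q_S^{1/2}\mathbf p$. Then $0\preceq B\preceq I$, and substitution in (4) gives

$$\mathcal E_{S,z}(\mathbf Q_S^{1/2}Y)=\sum_{i\in S}\phi_i(0)-2v^\top Y+Y^\top(B+zI)Y.$$

By induction on $t$ and by minimizing over $Y$, respectively,

$$X_u^t=\mathbf Q_S^{1/2}\sum_{j=0}^{t-1}(I-B)^jv,\qquad Z_u(z)=\mathbf Q_S^{1/2}(B+zI)^{-1}v. \tag{9}$$

**Step 2: a bound for remainders.** The minimum energy is $E_u(z)=\sum_{i\in S}\phi_i(0)-v^\top(B+zI)^{-1}v$. For $0<z'<z$, nonnegativity of $E_u(z')$ gives

$$E_u(z)\ge E_u(z)-E_u(z')=(z-z')\,v^\top(B+z'I)^{-1}(B+zI)^{-1}v.$$

Let $\mu$ be the spectral measure of $B$ at $v$. Take $z=1/T$, let $z'\downarrow0$, and use (6). We obtain

$$\int\frac{d\mu(h)}{h(h+1/T)}\le ND^2.$$

In particular, $v$ is orthogonal to $\ker B$, so $B^{-1}v$ is well defined on the range of $B$.

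Suppose a function $g$ satisfies $|g(h)|\le\alpha\min\{1,\sqrt{hT}\}$ on $(0,1]$. Since $\min\{1,hT\}\le2h/(h+1/T)$, the last display implies

$$\|\mathbf Q_S^{1/2}g(B)B^{-1}v\|\le\alpha\sqrt{2N}\,D. \tag{10}$$

Choosing $g(h)=1-(1-h)^t$ shows that $\|X_u^t\|\le\sqrt{2N}D$ for all $t\le T$.

**Step 3: passing to consensus models.** The model $\bar x^t(\mathcal I_u)$ is the sum of the blocks of $X_u^t$ divided by $n_u$. Summing blocks has operator norm $\sqrt N$, and $n_u\ge N/2$. Hence

$$\mathcal S_u(t)\le\frac2{\sqrt N}\|X_u^t-X_{u-1}^t\|+\sqrt2D\theta_u,\qquad \theta_u:=\frac N{n_u}-\frac N{n_{u-1}}. \tag{11}$$

The numbers $\theta_u$ are nonnegative and sum to at most 1.

**Step 4: summing over requests.** Let $k\ge1$ and $k^2\le t\le T$. By (5), (9), and (10),

$$\|X_u^t-X_{u-1}^t\|\le\frac{Ce^{\pi k/2}}{\sqrt k}\int_0^\infty\psi\Big(\frac{zt}k\Big)\|Z_u(z)-Z_{u-1}(z)\|\frac{dz}z+\frac{Ce^{-\pi k/2}}{\sqrt k}\sqrt ND. \tag{12}$$

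Set $t=T$. Since $k\ge1$,

$$\int_0^\infty\psi(zT/k)\max\{1,(zT)^{-1/2}\}\frac{dz}z\le\int_0^\infty\psi(y)\max\{1,y^{-1/2}\}\frac{dy}y\le C.$$

Minkowski's inequality and Lemma 4.1 therefore give

$$\Big(\sum_{u=1}^m\|X_u^T-X_{u-1}^T\|^2\Big)^{1/2}\le\frac{C\sqrt ND}{\sqrt k}\big(e^{\pi k/2}+\sqrt m\,e^{-\pi k/2}\big).$$

Choose $k=\max\{1,\ln m/(2\pi)\}$, which satisfies $k^2\le T$. The right side is then at most $C\sqrt ND\,m^{1/4}/\sqrt{\ln(2m)}$. Together with (11), this proves the theorem. ∎

### A.1.4. PROOF OF COROLLARY 4.4

*Proof.* (a) Keep only the sets with indices in $\{0,a_1,b_1,\dots,a_j,b_j\}$. They form a request sequence of length $m'$, where $j\le m'\le\min\{2j,m\}$. Theorem 4.3 gives $j\tau^2\le CD^2\sqrt j/\ln(2j)$, that is,

$$j\ln^2(2j)\le C(D/\tau)^4.$$

If $j\ge D/\tau$, this implies $j\le J$. If $j<D/\tau$, then $j\le J$ holds directly.

(b) The number of retrainings is at most $m/\ell\le J/\beta$.

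Call request $u$ bad if the stored model is farther than $\tau$ from $\bar x^T(\mathcal I_u)$. Group the requests by their most recent training run. Each group with a bad request supplies an interval as in (a), so there are at most $J$ such groups. Each contains at most $\ell-1<\beta m/J$ bad requests.

At every other request, $Y_u$ and $\mathcal A(\mathcal I_u)$ are Gaussians with covariance $\sigma^2I_d$ whose means are within $\tau$. For $\epsilon\in(0,1)$, such Gaussians are $(\epsilon,\delta)$-indistinguishable (Dwork and Roth, 2014, Theorem A.1). ∎

### A.1.5. PROOF OF THEOREM 4.5

*Proof.* We keep the reductions and notation of A.1.3. If $m\le e^{2\pi}\ln(eT)$, the result follows from $\mathcal S_u(t)\le CD$.

Otherwise, let $k:=\frac1{2\pi}\ln(m/\ln(eT))$, so that $1\le k^2\le T_m$. For all $1\le t\le T$,

$$\psi(zt/k)^{5/3}\le\Psi(z):=\min\{(zT/k)^{5/4},\ 1,\ (z/k)^{-5/4}\}.$$

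Apply the Cauchy–Schwarz inequality in (12), using $\int_0^\infty\psi(y)^{1/3}dy/y\le C$. This gives

$$\max_{T_m\le t\le T}\|X_u^t-X_{u-1}^t\|^2\le Ce^{\pi k}\int_0^\infty\Psi(z)\|Z_u(z)-Z_{u-1}(z)\|^2\frac{dz}z+Ce^{-\pi k}ND^2.$$

Splitting the next integral at $z=k/T$ and $z=k$ shows that

$$\int_0^\infty\Psi(z)\max\{1,1/(zT)\}\frac{dz}z\le4+\ln T+\frac45.$$

By Lemma 4.1, the sum of the maxima over $u$ is at most

$$CND^2\big(e^{\pi k}\ln(eT)+me^{-\pi k}\big)=2CND^2\sqrt{m\ln(eT)}.$$

Equation (11) completes the proof. ∎

### A.1.6. PROOF OF THEOREM 4.6

*Proof.* We again use the notation of A.1.3. Let $\hat X_u$ be the corresponding average of the stacked iterates, and let $z:=1/w-1\ge1/T$. By (9),

$$\hat X_u=\mathbf Q_S^{1/2}\sum_{j=0}^{T-1}w^{j+1}(I-B)^jv=Z_u(z)-w^T\mathbf Q_S^{1/2}(I-B)^T(B+zI)^{-1}v.$$

By (10), the last term has norm at most $w^T\sqrt{2N}D$. Since $w^T\le1/N$ and $m\le N$, Lemma 4.1 gives $\sum_u\|\hat X_u-\hat X_{u-1}\|^2\le CND^2$.

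Convexity gives $\|\hat X_u\|\le\sqrt{2N}D$, so the argument for (11) applies to $\hat X_u$. This proves the sensitivity bound. The last claim follows as in A.1.4, now from $j\tau^2\le CD^2$. ∎

### A.1.7. PROOF OF THEOREM 5.1

We first construct a decreasing chain of Hessians. We then realize it on the given network.

**Lemma A.1.** *For all large $m$, there are real symmetric matrices $\sqrt m\,I\succeq H_0\succeq\dots\succeq H_m\succeq0$ and a unit vector $x$ such that*

$$\|e^{-H_u}x-e^{-H_{u-1}}x\|\ge\frac c{m^{1/4}\sqrt{\ln m}}\qquad\text{for all }u=1,\dots,m.$$

*Proof.* We start in complex $L^2(\mathbb R)$, with the unitary Fourier transform $\hat g(\omega)=(2\pi)^{-1/2}\int g(\xi)e^{-i\omega\xi}d\xi$. Set $k:=\ln(8m)/(2\pi)$ and $\xi_0:=\ln(\sqrt m/k)$.

**Step 1: a decreasing chain.** Let $H$ be multiplication by

$$H(\xi):=\frac{ke^\xi}{1+ke^\xi/\sqrt m}=\frac{\sqrt m}2\Big(1+\tanh\frac{\xi-\xi_0}2\Big).$$

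Let $\Theta$ be the Fourier multiplier with symbol

$$\kappa(\omega):=\frac{1+\tanh\pi\omega}2=\frac1{1+e^{-2\pi\omega}}.$$

Both operators are bounded and self-adjoint. We use the classical integral

$$\int_0^\infty\frac{\sin\omega\xi}{\sinh(\xi/2)}\,d\xi=\pi\tanh\pi\omega.$$

It shows that $\Theta-\frac12I$ is principal-value convolution with $i/(4\pi\sinh(\xi/2))$. Hence $i(\Theta H-H\Theta)$ has kernel

$$\frac{H(\xi)-H(\xi')}{4\pi\sinh\frac{\xi-\xi'}2}=\frac{\sqrt m}{8\pi\cosh\frac{\xi-\xi_0}2\,\cosh\frac{\xi'-\xi_0}2}.$$

This is a positive semidefinite kernel of rank one, as observed by Kato (1991). Differentiating in $s$ shows that $e^{-is\Theta}He^{is\Theta}$ is nonincreasing in the operator order. With $U:=e^{i\pi\Theta}$, the operators $H_u:=U^{-u}HU^u$ therefore satisfy the required inequalities.

**Step 2: a slowly moving vector.** Let $\hat x$ be the indicator of $[-k-1,-k]$, and put $x_u:=U^ux$. On this interval, $\kappa\le e^{-2\pi k}=1/(8m)$. Thus, for $u\le m$, the function $\hat x_u$ has modulus 1 and argument in $[0,\pi/8]$ on its support. Also, $\|x_u-x_{u-1}\|\le\pi/(8m)$.

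Let $F$ be multiplication by $\exp(-ke^\xi)$. We claim that $\|e^{-H}-F\|\le2/\sqrt m$. Write $h=H(\xi)$, so that $ke^\xi=h/(1-h/\sqrt m)$. If $h\le\sqrt m/2$, the two multipliers differ by at most $2h^2e^{-h}/\sqrt m$. Otherwise they differ by at most $e^{-\sqrt m/2}$. Both quantities are at most $2/\sqrt m$.

Since $U$ is unitary,

$$\|e^{-H_u}x-e^{-H_{u-1}}x\|=\|e^{-H}x_u-Ue^{-H}x_{u-1}\|\ge\|(I-U)Fx_{u-1}\|-\frac5{\sqrt m}. \tag{13}$$

**Step 3: a quickly rotating component.** For $\iota>0$,

$$\int e^{\iota\xi}\exp(-ke^\xi)e^{-iy\xi}\,d\xi=k^{-\iota+iy}\,\Gamma(\iota-iy).$$

Apply the convolution theorem to $e^{\iota\xi}Fx_u$. As $\iota\downarrow0$, this function converges to $Fx_u$ in $L^2$. For almost every $\omega\in[0,1]$, we obtain

$$\widehat{Fx_u}(\omega)=\frac1{2\pi}\int_{-k-1}^{-k}k^{i(\omega-q)}\,\Gamma\big(-i(\omega-q)\big)\,\hat x_u(q)\,dq.$$

In this integral, $y:=\omega-q$ lies in $[k,k+2]$. On that interval,

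$$|\Gamma(-iy)|=\Big(\frac\pi{y\sinh\pi y}\Big)^{1/2}\ge ck^{-1/2}e^{-\pi k/2}.$$

Stirling's expansion of $\Gamma'/\Gamma$ also gives

$$\frac d{dy}\arg\big(k^{iy}\Gamma(-iy)\big)=\ln k-\operatorname{Re}\frac{\Gamma'(-iy)}{\Gamma(-iy)}=\ln\frac ky+O(1/y)=O(1/k).$$

For large $m$, the argument of the whole integrand therefore stays in an interval of length $\pi/4$. Hence $|\widehat{Fx_u}(\omega)|\ge ck^{-1/2}e^{-\pi k/2}$ on $[0,1]$.

On $[0,1]$ we have $\kappa\in[1/2,1)$, so $|1-e^{i\pi\kappa}|\ge\sqrt2$. By Plancherel's theorem,

$$\|(I-U)Fx_u\|\ge ck^{-1/2}e^{-\pi k/2}=ck^{-1/2}(8m)^{-1/4}.$$

For large $m$, this dominates the error term in (13).

**Step 4: finite dimension.** Take finite-rank orthogonal projections $\Pi_j\uparrow I$ whose ranges contain $x$. The compressions $\Pi_jH_u\Pi_j$ preserve the operator inequalities. They are uniformly bounded and converge strongly to $H_u$, so their exponentials also converge strongly. For large $j$, all $m$ lower bounds hold with half the constant. Viewing the range of $\Pi_j$ as a real inner product space gives real symmetric matrices. ∎

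**Lemma A.2.** *Let $g_i$, $i\in S$, be convex and $\Lambda$-smooth, each minimized at the origin. Let $\|x^0\|=1$, $T\ge\Lambda$, and $f_i=g_i/(\gamma KT)$. Suppose that mixing on $S$ contracts disagreement by a factor $\sqrt\rho<1$. Let $\varphi$ be the gradient flow of $\bar g:=|S|^{-1}\sum_{i\in S}g_i$ from $x^0$. Then*

$$\|\bar x^T(S)-\varphi(1)\|\le\frac{2\Lambda^2}{T(1-\sqrt\rho)}.$$

*Proof.* A local update is a gradient step on $g_i$ of size $h=1/(KT)\le1/\Lambda$. Such a step is nonexpansive and fixes the origin. All local models therefore stay in the unit ball, where the gradients have norm at most $\Lambda$. The flow stays there too.

The root-mean-square disagreement increases by at most $\Lambda/T$ during the local steps of a round. Mixing multiplies it by at most $\sqrt\rho$. It thus never exceeds $\Lambda/(T(1-\sqrt\rho))$.

Consequently, each update of the average model is a gradient step on $\bar g$ with error at most $h\Lambda^2/(T(1-\sqrt\rho))$. Over time $h$, the flow makes a gradient step on $\bar g$ with error at most $h^2\Lambda^2/2$. By nonexpansiveness, the total error is at most the sum of these errors over $KT$ steps. ∎

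*Proof of Theorem 5.1.* Take $H_u$ and $x^0:=x$ from Lemma A.1. Assign a matrix $G_i$ to each client as follows:

- One client of request $u$ receives $n_{u-1}H_{u-1}-n_uH_u$.
- The other clients of that request receive $0$.
- Every client in $\mathcal I_m$ receives $H_m$.

Then $0\preceq G_i\preceq\Lambda I$ with $\Lambda:=N\sqrt m$. By telescoping, the mean of the $G_i$ over $\mathcal I_u$ is $H_u$.

Set $f_i(x):=x^\top G_ix/(2\gamma KT)$. The condition on $T$ ensures Assumption 3.2. Lemma A.2 gives $\|\bar x^T(\mathcal I_u)-e^{-H_u}x^0\|\le2/m$ for every $u$. The theorem now follows from Lemma A.1. ∎

### A.1.8. PROOF OF THEOREM 5.2

*Proof of (a).* Work in $\mathbb R^{m+1}$, with basis $e_0,\dots,e_m$ and $x^0=e_0$. There are $n=100m$ *residents* with zero loss and $2m$ *visitors*. Visitor $j$ has loss $\frac L2\langle a_j,x\rangle^2$, where

$$a_{2u-1}=(e_0-e_u)/\sqrt2,\qquad a_{2u}=e_0.$$

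Request $u$ deletes visitors $2u-1$ and $2u$. Training has $2m$ phases of $\ell$ rounds each. In phase $j$, the residents and visitor $j$ average uniformly, and the other visitors are isolated. All models stay in the unit ball, and the residents always agree.

If visitor $j$ has been deleted, phase $j$ leaves the residents unchanged. Otherwise, the group's average changes only along $a_j$, and its $a_j$-component decays geometrically. As $\ell\to\infty$, the phase therefore projects the residents' model onto $a_j^\perp$. The visitor's own initial model causes an error of at most $2/n$.

After $u<m$ requests, the first two surviving projections act as

$$e_0\mapsto\tfrac12(e_0+e_{u+1})\mapsto\tfrac12e_{u+1}.$$

All later projections fix $\frac12e_{u+1}$. After $m$ requests, the model stays at $e_0$. Consecutive ideal outputs are thus at least $1/\sqrt2$ apart.

The errors of all phases sum to at most $4m/n=0.04$. Including the visitors in the final average adds at most $0.04$. Since $1/\sqrt2-0.16>1/2$, every sensitivity exceeds $1/2$ for large $\ell$.

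Finally, replace each mixing matrix $\mathbf Q^t$ by $(1-\iota)\mathbf Q^t+\iota\mathbf 1\mathbf 1^\top/N$. These matrices are positive semidefinite and connected. By continuity, the conclusion persists for small $\iota>0$. ∎

*Proof of (b).* Let $N=2m$ and $x^0=(0,1)$, and let request $u$ delete client $u$. For $j\le m+1$, define

$$g_j(y):=2N\cdot11^{m+1-j}\times\begin{cases}\frac12(y_2)_+^2,&j\text{ odd},\\[2pt] \frac14(y_1+y_2)_+^2,&j\text{ even}.\end{cases}$$

The other clients have zero loss. After any number of requests, the mean loss has the form $\frac\alpha2(y_2)_+^2+\frac{\alpha'}4(y_1+y_2)_+^2$. The larger of $\alpha$ and $\alpha'$ is at least 2 and at least ten times the smaller. Which one is larger alternates with each request.

With $s:=y_1+y_2$, the gradient flow is

$$\dot y_1=-\tfrac{\alpha'}2s_+,\qquad \dot y_2=-\alpha(y_2)_+-\tfrac{\alpha'}2s_+.$$

Both coordinates are nonincreasing.

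If $\alpha\ge10\alpha'$, then $s_+\le(y_2)_+\le e^{-\alpha t}$. Hence $|y_1(1)|\le\alpha'/(2\alpha)\le0.05$.

If $\alpha'\ge10\alpha$, then $s\le e^{-\alpha't}$ and $y_2-y_1\ge1-\alpha t$. At time $t=2/\alpha'\le1$, these give

$$-2y_1=(y_2-y_1)-s\ge0.8-e^{-2}.$$

Hence $|y_1(1)|\ge0.33$.

Consecutive flows therefore end at least $0.28$ apart. Set $f_j=g_j/(\gamma KT)$. For large $T$ these losses are $L$-smooth, and Lemma A.2 gives $\mathcal S_u(T)\ge1/4$. ∎

## A.2. Discussion

### A.2.1. FUTURE WORK

A cheap test for the exceptional requests in Corollary 4.4 would turn the amortized guarantee into a guarantee for every request. Our lower bound counts changes of the model, so it leaves open how much computation each change needs. The schedule in Theorem 5.2(a) has a very small spectral gap, and we do not know whether a constant gap restores amortization. The logarithmic factors in Theorem 4.5 may also be improvable.

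### A.2.2. COMPARISON WITH PRIOR WORK

The protocol, the notion of sensitivity, the threshold $\tau$, and the stored trajectory follow Wu et al. (2026a), who build on SIFU (Fraboni et al., 2024). Those works address a broader class of losses. Over short horizons, per-request stability bounds can be smaller than ours and can be used alongside them.

We do not use the sensitivity bound in Theorem 4.4 of Wu et al. (2026a). Under uniform averaging, every aggregated local model equals the consensus model. That bound then vanishes, although the true sensitivity need not.

Several ingredients are classical. The energy (4) adapts the penalty interpretation of decentralized gradient descent (Yuan et al., 2016), and its telescoping is the standard argument for regularized leaders in online learning. The averaging identity follows the idea of Neu and Rosasco (2018). Regularized Mellin inversion appears in McWhirter and Pike (1978). The rank-one commutator is from Kato (1991), following work of Howland. Our contribution is the amortized question for decentralized unlearning, the matching bounds at rate $\sqrt m/\log m$, and the examples that mark where amortization fails.
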